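\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=5pt,label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title[Control by one point source]{Approximate Controllability of Acoustic Waves by One Point Source and a Generic Dispersive Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

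\begin{document}
\begin{abstract}
We consider a fixed point source in $\R^3$ next to a cloud of resonant bubbles, described by the effective model
\[
\partial_t^2P-\Delta P+b\tau^{-2}\one_\Omega(P-u)=q(t)\delta_z,
\qquad \tau^2\partial_t^2u+u=P\ \text{ in }\Omega,
\]
where $b,\tau>0$ and $\Omega$ is a bounded $C^2$ open set with connected exterior. For a generic shape $\Omega$, however small, and almost every exterior point $z$, we prove the following.
\begin{enumerate}
\item In every bounded region, the source can produce any prescribed pressure field to any accuracy.
\item After the source has stopped, the field can be made to follow any local solution of the equations, to any accuracy and for any finite duration. This holds in every compact subregion of $\Omega$, and more generally in every compact region whose complement is connected and meets $\Omega$.
\item The pressure recorded at $z$ for all large times determines every compactly supported initial state with zero velocity.
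\end{enumerate}
The control time depends on the target and the accuracy. In contrast, (i) fails for every finite set of exterior sources if $\Omega$ is a ball, or if the inclusion is replaced by any nondispersive one with uniform local energy decay. The proof rests on a completeness property of the resonances that accumulate at the Minnaert frequency.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The control problem}
Let $\Omega\subset\R^3$ be a nonempty bounded open set with $C^2$ boundary and connected exterior $\Omega^e=\R^3\setminus\overline\Omega$. Fix $b,\tau>0$, put $\beta=b/\tau^2$, and let $z_1,\dots,z_M\in\Omega^e$. With the sound speed normalized to one, the pressure $P$ and the oscillator field $u$ start from rest and satisfy
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t^2P-\Delta P+\beta\one_\Omega(P-u)=\displaystyle\sum_{j=1}^Mq_j(t)\delta_{z_j},&x\in\R^3,\\
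\tau^2\partial_t^2u+u=P,&x\in\Omega.
\end{cases}
\end{equation}
We write $Z=(P,u)$. For a bounded open set $D$ and $S>0$, trajectories are compared in the local energy seminorm
\[
|Z|_{D,S}=\sup_{0\le t\le S}\Bigl(\norm{P}_{H^1(D)}+\norm{\partial_tP}_{L^2(D)}
+\norm{u}_{L^2(D\cap\Omega)}+\norm{\partial_tu}_{L^2(D\cap\Omega)}\Bigr).
\]

Without the inclusion, finitely many fixed sources cannot control the field, even approximately and even in a bounded region. As Ammari and Sini show in~\cite{AS1}, there are angular modes which such an array never excites, so waiting longer does not help. The question studied here is whether a passive scatterer can remove this obstruction. We show that a generic dispersive inclusion does, and that one source is then enough.

\subsection{Motivations}
\subsubsection{Bubbles as passive actuators}
System~\eqref{eq:main} is the effective model of Mukherjee and Sini~\cite{MS} for a cloud of bubbles with Minnaert frequency $1/\tau$. In the terminology of~\cite{AS1} it belongs to the physical level of control. The bubbles radiate as secondary sources, but their amplitudes cannot be chosen: all of them are driven by the same transducer. One would like to know how much of the freedom of a distributed source survives this constraint.

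\subsubsection{Single-channel focusing and imaging}
Experiments show that a reverberating or aberrating body allows a single transducer to focus waves~\cite{DF} or to form three-dimensional images~\cite{Kr}. The corresponding uniqueness question is whether one time trace can determine a function of three variables. In a homogeneous medium it cannot, and even a cone of detectors may miss a compactly supported wave~\cite{AQ}.

\subsection{Related results and the contribution of this paper}
\paragraph{\textit{Point sources in open space.}}
The terminal range of a finite array in free space is characterized in~\cite{AS1}. Ammari and Sini then study~\eqref{eq:main} in~\cite{AS2}, which is the work closest to this one. They prove that at each fixed time the reachable set is closed and has infinite codimension, and that infinitely many resonances accumulate at $\pm i/\tau$. They also show that finitely many accessible simple resonant amplitudes can be prescribed, and that one such mode can be followed in $\Omega$ after the sources stop. They leave open the tracking of general space-time pressure trajectories.
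\medskip

\paragraph{\textit{Strategic points.}}
In a bounded cavity with simple spectrum, a point at which no eigenfunction vanishes gives approximate controllability when the time is unrestricted. This is the classical notion of a strategic point; see Fattorini~\cite{Fa} and Lions~\cite{Li}, and Khapalov~\cite{Kh} for moving points. The argument uses an eigenfunction basis. System~\eqref{eq:main} has no eigenfunctions, and its resonant states are neither orthogonal nor square integrable.
\medskip

\paragraph{\textit{Completeness and generic simplicity.}}
To replace the basis we adapt the Phragm\'en--Lindel\"of method of Keldysh~\cite[Chapter V]{GK} to the accumulation point $i/\tau$. Generic simplicity is known for eigenvalues~\cite{Uh} and for resonances of Schr\"odinger operators~\cite{KZ}; the version needed here is proved by a Hadamard formula. The nondispersive obstruction combines a splitting due to Morawetz~\cite{Mo} with Russell's passage from decay to control~\cite{Ru}. It uses waves that cross a scatterer without reverberation, a phenomenon studied for potentials by Belishev and Vakulenko~\cite{BV}.
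\medskip

\noindent\textit{Main contributions.}
We obtain local approximate controllability in open space from one fixed scalar actuator. For generic inclusions we also solve the approximate tracking problem of~\cite{AS2} on compact subregions of $\Omega$: the only constraint on a trajectory there is that it solve the equations. Both results use only the resonances in an arbitrarily small neighborhood of $\pm i/\tau$, although the targets may contain all frequencies and may lie far from the inclusion.

\subsection{Main theorems}
Put
\[
\lambda_0=i/\tau,\qquad \Lambda=\C\setminus\{\pm\lambda_0\},\qquad
a(\lambda)=\frac{b\lambda^2}{1+\tau^2\lambda^2},\qquad
g_\lambda(x)=\frac{e^{-\lambda|x|}}{4\pi|x|},
\]
and let $G_\lambda$ be convolution with $g_\lambda$. A number $\mu\in\Lambda$ is a \emph{resonance} if
\begin{equation}\label{eq:state}
\phi=-a(\mu)G_\mu(\one_\Omega\phi)\quad\text{in }\R^3
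\end{equation}
has a nonzero solution $\phi\in L^2_{\rm loc}$, called a \emph{resonant state}. We call the sources \emph{strategic} if, for some $\delta>0$, no resonant state with $0<|\mu-\lambda_0|<\delta$ vanishes at all of $z_1,\dots,z_M$.

By a \emph{local solution near $\overline D$} we mean a distributional solution of~\eqref{eq:main} with $q=0$ in $(0,S)\times D'$, for some open $D'\supset\overline D$, such that
\[
P\in C([0,S];H^1(D'))\cap C^1([0,S];L^2(D')),\qquad u\in C^1([0,S];L^2(D'\cap\Omega)).
\]
No initial or boundary condition is imposed on it.

\begin{theorem}[Synthesis, tracking and observation]\label{thm:main}
Assume that the sources are strategic. Let $D$ be a bounded open set, $\varepsilon>0$, and $T_0\ge0$ a waiting time.
\begin{enumerate}
\item For every $(P^*,u^*)\in H^1(\R^3)\times L^2(\Omega)$ there are $T>0$ and $q\in C_c^\infty(0,T)^M$ such that
\[
\norm{P(T+T_0)-P^*}_{H^1(D)}+\norm{u(T+T_0)-u^*}_{L^2(\Omega)}<\varepsilon.
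\]
\item Suppose that $\R^3\setminus\overline D$ is connected and meets $\Omega$. For every $S>0$ and every local solution $Z^*$ near $\overline D$ there are $T>0$ and $q\in C_c^\infty(0,T)^M$ such that
\[
|Z(T+T_0+\cdot)-Z^*|_{D,S}<\varepsilon.
\]
\item Let $Z$ solve~\eqref{eq:main} with $q=0$, with $\partial_tZ(0)=0$, and with $Z(0)\in H^2(\R^3)\times L^2(\Omega)$ compactly supported. If $P(t,z_j)=0$ for all $j$ and all $t\ge T_0$, then $Z=0$.
\end{enumerate}
\end{theorem}

Part (ii) applies to $D=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\eta\}$ for all small $\eta>0$, and to every ball whose closure does not contain $\Omega$.

To describe generic shapes, let $\Omega$ be of class $C^m$ for an integer $m\ge2$. Let $X$ be the Banach space of $C^m$ vector fields on $\R^3$ supported in a fixed closed ball whose interior contains $\overline\Omega$. Set
\[
\mathcal O=\{h\in X:\norm{Dh}_\infty<1\},\qquad \Omega_h=(I+h)(\Omega).
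\]
A subset of $\mathcal O$ is \emph{thin} if it is covered by countably many zero sets of real-analytic functions, each defined and not identically zero on an open ball of $X$. Thin sets are meager, so their complements in $\mathcal O$ are dense.

\begin{theorem}[One source suffices]\label{thm:generic}
Let $b,\tau>0$ be arbitrary. For every $h\in\mathcal O$ outside a thin set and almost every $z\in\Omega_h^e$, the single source $z$ is strategic for $\Omega_h$. Hence Theorem~\ref{thm:main} holds with $M=1$.
\end{theorem}

For comparison, consider the nondispersive equation
\begin{equation}\label{eq:nondisp}
k^{-1}\partial_t^2w-\operatorname{div}(\rho^{-1}\nabla w)=\sum_{j=1}^Mq_j(t)\delta_{z_j},\qquad w(0)=\partial_tw(0)=0.
\end{equation}
Here $k(x),\rho(x)$ are measurable, bounded above and below by positive constants, and equal to one outside a compact set that contains no source. Let $\U(t)$ be the unforced group on $H^1\times L^2$. We say that \emph{local energy decays uniformly} if, for every $R$, the norm of $\U(t)y$ in $H^1(B_R)\times L^2(B_R)$ tends to zero as $t\to\infty$, uniformly over unit vectors $y$ supported in $\overline B_R$. Smooth nontrapping media have this property~\cite{Va}.

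\begin{theorem}[The nondispersive obstruction]\label{thm:negative}
Assume that local energy decays uniformly for~\eqref{eq:nondisp}. For any $M$ and any source positions as above, there is a nonzero compactly supported $f\in L^2(\R^3)$ such that
\[
\int_{\R^3}k^{-1}w(T)f\dd x=0\qquad\text{for all }T>0\text{ and }q\in L^2(0,T)^M.
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:setting}--\ref{sec:duality}, Theorem~\ref{thm:generic} in Section~\ref{sec:generic}, and Theorem~\ref{thm:negative} in Section~\ref{sec:obstructions}. The latter section also shows that some hypothesis on $\Omega$, and both geometric hypotheses in (ii), are needed.

\section{Finite-energy solutions and the continued resolvent}\label{sec:setting}

\subsection{Conventions and the wave group}
We work with complex-valued functions. For real targets, real controls are obtained by taking real parts. Set
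\[
\HH=L^2(\R^3)\times L^2(\Omega),\qquad \V=H^1(\R^3)\times L^2(\Omega),
\]
and use the \emph{bilinear} pairing
\[
\ip{(P,u)}{(P',u')}=\int_{\R^3}PP'\dd x+b\int_\Omega uu'\dd x,
\]
which identifies $\V'$ with $H^{-1}(\R^3)\times L^2(\Omega)$. The real operator
\[
L(P,u)=\bigl(-\Delta P+\beta\one_\Omega(P-u),\ \tau^{-2}(u-P)\bigr),
\qquad\operatorname{Dom}L=H^2(\R^3)\times L^2(\Omega),
\]
is self-adjoint for the associated inner product. Its form is $\int|\nabla P|^2+\beta\int_\Omega|P-u|^2$, with domain $\V$. The unforced system is $Z''+LZ=0$, and its solutions with data in $\V\times\HH$ will be called \emph{global solutions}. For an $\HH$-valued forcing we write
\[
\mathcal Df(t)=\int_{-\infty}^t\frac{\sin((t-s)\sqrt L)}{\sqrt L}f(s)\dd s.
\]
As in~\cite{AS2}, the solution of~\eqref{eq:main} is
\begin{equation}\label{eq:split}
Z=(P^{\rm in},0)+\mathcal Df_q,\qquad
P^{\rm in}=\sum_j\frac{q_j(t-|x-z_j|)}{4\pi|x-z_j|},\qquad
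f_q=\one_\Omega\,(-\beta P^{\rm in},\ \tau^{-2}P^{\rm in}).
\end{equation}

We use three classical facts; see~\cite{CK,Mc}. A solution of $\Delta U=VU$, with $V$ bounded, that vanishes on an open subset of a connected open set vanishes throughout it. At a nonzero real frequency, a square-integrable Helmholtz solution in $\Omega^e$ is zero. So is a Helmholtz solution in $\Omega^e$ that has zero boundary trace and satisfies either Sommerfeld condition.

The next lemma is also contained in~\cite{AS2}.

\begin{lemma}\label{lem:noeig}
The operator $L$ has no eigenvalues.
\end{lemma}
\begin{proof}
Let $LZ=\omega^2Z$. If $\omega=0$, the form gives $P=0$ and $u=0$. If $\omega>0$, then $P=0$ in $\Omega^e$ and $(1-\tau^2\omega^2)u=P$ in $\Omega$. For $\omega\ne1/\tau$, eliminating $u$ and using unique continuation gives $P=0$. For $\omega=1/\tau$, this relation gives $P=0$ directly. The first component of the equation then gives $u=0$.
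\end{proof}

\subsection{Continuation of the resolvent}
On $L^2(\Omega)$ define
\[
N_\lambda f=G_\lambda(\one_\Omega f)|_\Omega,\qquad A(\lambda)=I+a(\lambda)N_\lambda.
\]
The operators $N_\lambda$ form an entire Hilbert--Schmidt family, and $A(0)=I$. By the analytic Fredholm theorem, $A(\lambda)^{-1}$ is meromorphic on the connected set $\Lambda$. Its poles are the resonances, and $\ker A(\mu)$ consists of the restrictions of the solutions of~\eqref{eq:state}.

Let $F=(F_1,F_2)\in\V'$ have compact support. For $\operatorname{Re}\lambda>0$ put $\mathcal R(\lambda)F=(L+\lambda^2)^{-1}F=(U,v)$. Eliminating $v$ gives
\begin{equation}\label{eq:reduced}
v=\frac{U+\tau^2F_2}{1+\tau^2\lambda^2},\qquad
(-\Delta+\lambda^2+a(\lambda)\one_\Omega)U=\widetilde F:=F_1+\frac{b\one_\Omega F_2}{1+\tau^2\lambda^2},
\end{equation}
and therefore
\begin{equation}\label{eq:LS}
U=G_\lambda\bigl(\widetilde F-a(\lambda)\one_\Omega U\bigr),\qquad
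A(\lambda)(U|_\Omega)=(G_\lambda\widetilde F)|_\Omega.
\end{equation}
These formulas continue $\mathcal R(\lambda)F$ meromorphically to $\Lambda$, with values in $H^1_{\rm loc}(\R^3)\times L^2(\Omega)$, and determine it uniquely away from the resonances. Equation~\eqref{eq:reduced} persists under continuation. So does the symmetry $\ip{\mathcal R(\lambda)F}{F'}=\ip{F}{\mathcal R(\lambda)F'}$ for compactly supported $F,F'$.

\section{The singularity at the Minnaert frequency}\label{sec:singularity}

The aim of this section is to show that a field which excites no resonance near $\lambda_0$ has no essential singularity there. All statements hold also at $-\lambda_0$, with the same proofs. Since $a$ has a simple pole at $\lambda_0$, we may use $\zeta=a(\lambda)$ as a coordinate. It maps a punctured neighborhood of $\lambda_0$ onto the exterior of a disc.

\begin{lemma}[A sectorial bound]\label{lem:sector}
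If $|\zeta|$ is large and $|\arg\zeta|\le5\pi/6$, then $A(\lambda)$ is invertible and $\norm{A(\lambda)^{-1}}\le C|\zeta|$.
\end{lemma}
\begin{proof}
\emph{Step 1: factorization.} Let $\dot H^1$ be the completion of $C_c^\infty(\R^3)$ in the gradient norm, and let $r:\dot H^1\to L^2(\Omega)$ be restriction. Then $r^*f=G_0(\one_\Omega f)$. Choose $\chi\in C_c^\infty(\R^3)$ equal to one near $\overline\Omega$, and set
\[
K_\lambda w=\chi\,(G_\lambda-G_0)(-\chi\Delta w).
\]
Since $\Delta(G_\lambda-G_0)=\lambda^2G_\lambda$, the operator $G_\lambda-G_0$ maps $H^{-1}_{\rm comp}$ into $H^3_{\rm loc}$. Thus $K_\lambda$ is an entire family of compact operators on $\dot H^1$, and $N_\lambda=r(I+K_\lambda)r^*$. With $Q=r^*r\ge0$, put
\[
B(\zeta)=I+\zeta Q(I+K_\lambda)=(I+\zeta Q)\bigl[I+\zeta Q(I+\zeta Q)^{-1}K_\lambda\bigr].
\]
Whenever $B(\zeta)$ is invertible,
\[
A(\lambda)^{-1}=I-\zeta\,r(I+K_\lambda)B(\zeta)^{-1}r^*.
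\]
It is therefore enough to bound $B(\zeta)^{-1}$ uniformly.

\emph{Step 2: the limit operator.} In the sector, the spectral theorem gives $\norm{(I+\zeta Q)^{-1}}\le2$. It also shows that $\zeta Q(I+\zeta Q)^{-1}$ converges strongly, as $\zeta\to\infty$, to the orthogonal projection $\Pi$ onto $(\ker r)^\perp=\overline{\operatorname{Ran}r^*}$. Since $K_{\lambda_0}$ is compact, the square bracket converges in norm to $I+\Pi K_{\lambda_0}$. By the Fredholm alternative, it remains to show that this operator is injective.

Let $w+\Pi K_{\lambda_0}w=0$. Then $w\in\overline{\operatorname{Ran}r^*}$, so $\sigma=-\Delta w$ is supported in $\overline\Omega$ and $w=G_0\sigma$. Applying $r$ and using $r\Pi=r$ gives $G_{\lambda_0}\sigma=0$ in $\Omega$. The function $G_{\lambda_0}\sigma$ belongs to $H^1_{\rm loc}(\R^3)$, so its trace on $\partial\Omega$ is zero. It solves the Helmholtz equation in $\Omega^e$ at the real frequency $1/\tau$, with a Sommerfeld condition. Hence it vanishes everywhere. This gives $\sigma=0$ and $w=0$.
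\end{proof}

\begin{theorem}[Absence of an essential singularity]\label{thm:removable}
Let $U$ be an $L^2(\Omega)$-valued holomorphic function in a punctured disc about $\lambda_0$. If $A(\lambda)U(\lambda)$ has at most a pole at $\lambda_0$, then so does $U$.
\end{theorem}
\begin{proof}
Let $\norm{AU}\le C|\zeta|^p$ with $p\in\mathbb N$. Fix $f\in L^2(\Omega)$ and put $\varphi(\zeta)=\int_\Omega Uf$. We show that $\varphi=O(|\zeta|^{p+1})$, and may assume $\varphi\not\equiv0$.

\emph{Step 1: finite order.} For a Hilbert--Schmidt operator $K$, Carleman's inequalities~\cite[XI.6]{DS} bound both $|\det_2(I+K)|$ and $\norm{\det_2(I+K)(I+K)^{-1}}$ by $\exp(\frac12+\frac12\norm K_{\rm HS}^2)$. Thus $d=\det_2A$, which is not identically zero, satisfies
\[
|d(\zeta)|+|d(\zeta)\varphi(\zeta)|\le e^{C|\zeta|^2}\qquad\text{for large }|\zeta|.
\]
A nonzero function holomorphic on a neighborhood of $\{|\zeta|\ge R\}$ can be written, for $|\zeta|>R$, as
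\[
\zeta^ne^{\gamma(\zeta)}E(\zeta).
\]
Here $n\in\mathbb Z$, $\gamma$ is holomorphic at infinity, and $E$ is entire, with exactly the zeros that the function has in $|\zeta|>R$. To see this, divide by a Weierstrass product and a power of $\zeta$, take a logarithm, and split its Laurent series.

The entire factors of $d\varphi$ and $d$ have order at most two, and their quotient is entire. By Hadamard factorization this quotient has order at most two. Consequently $|\varphi(\zeta)|\le\exp(|\zeta|^{5/2})$ for large $|\zeta|$.

\emph{Step 2: the remaining sector.} By Lemma~\ref{lem:sector}, $\zeta^{-p-1}\varphi$ is bounded for $|\arg\zeta|\le5\pi/6$ and $|\zeta|$ large. The complementary sector has opening $\pi/3$, and $5/2<3$. The Phragm\'en--Lindel\"of principle gives boundedness there too. Hence the Laurent coefficients of $\varphi$ of degree greater than $p+1$ vanish. Since $p$ does not depend on $f$, the same holds for $U$.
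\end{proof}

On the other hand, a nonzero field that is source-free in part of the inclusion must have an essential singularity or accumulating poles.

\begin{lemma}\label{lem:vanishing}
Let $\Omega'\subset\Omega$ be open. Let $U$ be an $L^2(\Omega')$-valued function, holomorphic near $\lambda_0$ except possibly for a pole at $\lambda_0$. If $(-\Delta+\lambda^2+a(\lambda))U=0$ in $\Omega'$, then $U=0$.
\end{lemma}
\begin{proof}
Otherwise $U=\sum_{n\ge n_0}(\lambda-\lambda_0)^nU_n$ with $U_{n_0}\ne0$. The coefficient of $(\lambda-\lambda_0)^{n_0-1}$ in the equation is $U_{n_0}\operatorname{Res}_{\lambda_0}a$, which is not zero.
\end{proof}

\section{Duality, synthesis and tracking}\label{sec:duality}

\subsection{The transfer functions of a functional}
Translate time so that the target window is $[0,S]$. Let $\ell$ be a linear functional on $C([0,S];\V)\cap C^1([0,S];\HH)$ with $|\ell(Z)|\le C|Z|_{D,S}$. Define
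\[
\ip{F(\lambda)}{\Phi}=\ell(e^{\lambda t}\Phi)\quad(\Phi\in\V),\qquad
W(\lambda)=(U,v)=\mathcal R(\lambda)F(\lambda).
\]
The function $F$ is entire with values in $\V'$, and is supported in $\overline D$. Thus $W$ is meromorphic on $\Lambda$, as are the scalar functions
\begin{equation}\label{eq:transfer}
\Theta_j(\lambda)=-\beta\int_\Omega g_\lambda(x-z_j)(U-v)\dd x.
\end{equation}
The spectral theorem gives
\begin{equation}\label{eq:duhamel}
|\ell(\mathcal Df)|\le C\int_{-\infty}^S(1+|s|)\norm{f(s)}_{\HH}\dd s,\qquad
\ell\bigl(\mathcal D(e^{\lambda s}\Phi)\bigr)=\ip{W(\lambda)}{\Phi}
\end{equation}
for $\Phi\in\HH$ and $\operatorname{Re}\lambda>0$.

\begin{lemma}\label{lem:entire}
If $\ell(\mathcal Df_q)=0$ for every $q\in C_c^\infty(-\infty,-T_0)^M$, then each $\Theta_j$ extends to an entire function.
\end{lemma}
\begin{proof}
Use only the $j$th source, and write $\kappa(q)=\ell(\mathcal Df_q)$. By~\eqref{eq:split} and~\eqref{eq:duhamel},
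\[
|\kappa(q)|\le C\sup_{s\le S}(1+|s|)^3|q(s)|,\qquad
\kappa(e^{\lambda s})=\Theta_j(\lambda)\quad(\operatorname{Re}\lambda>0).
\]
Let $\psi\in C_c^\infty(\R)$ equal one on $[-T_0-1,S]$. In the displayed weighted norm, $(1-\psi)e^{\lambda s}$ is a limit of test functions supported in $(-\infty,-T_0)$. Hence $\Theta_j(\lambda)=\kappa(\psi e^{\lambda s})$, which is entire.
\end{proof}

\begin{lemma}\label{lem:stone}
If $\mathcal R(\lambda)F(\lambda)=\mathcal R(-\lambda)F(\lambda)$ as meromorphic functions on $\Lambda$, then $\ell$ vanishes on all global solutions.
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of $0$, $1/\tau$, and those $\omega>0$ for which $i\omega$ or $-i\omega$ is a resonance. It is closed and countable. For $\psi\in C_c((0,\infty)\setminus\Sigma)$ and compactly supported $\Phi\in\HH$, Stone's formula reads, locally in space,
\[
e^{\pm it\sqrt L}\psi(\sqrt L)\Phi
=\frac1{\pi i}\int_0^\infty e^{\pm i\omega t}\psi(\omega)\bigl(\mathcal R(-i\omega)-\mathcal R(i\omega)\bigr)\Phi\;\omega\dd\omega.
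\]
Apply $\ell$. By symmetry of the resolvent, the integrand becomes
\[
\omega\psi(\omega)\ip{(\mathcal R(-i\omega)-\mathcal R(i\omega))F(\pm i\omega)}{\Phi}=0.
\]
By Lemma~\ref{lem:noeig}, the spectral projection of $\sqrt L$ on $\Sigma$ is zero. The initial data of these solutions therefore span a dense subspace of $\V\times\HH$.
\end{proof}

\begin{proposition}[Annihilating functionals]\label{prop:annihilator}
Assume that the sources are strategic and that every $\Theta_j$ is entire.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $F$ is even or odd in $\lambda$, then $\ell$ vanishes on all global solutions.
\item If $\R^3\setminus\overline D$ is connected and meets $\Omega$, then $\ell$ vanishes on all global solutions. It also vanishes on $\mathcal Df$ for every $f\in L^1(0,S;\HH)$ that is zero on $\overline D$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: removal of the poles.} Suppose that $U$ has a pole of order $n\ge1$ at $\mu\in\Lambda$, with leading coefficient $\phi$. Since $\widetilde F$ is holomorphic at $\mu$, equation~\eqref{eq:LS} shows that $\phi$ is a resonant state. By~\eqref{eq:reduced},
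\[
\beta(U-v)=a(\lambda)U-\frac{bF_2}{1+\tau^2\lambda^2}\quad\text{in }\Omega.
\]
The coefficient of $(\lambda-\mu)^{-n}$ in $\Theta_j$ is thus $-a(\mu)G_\mu(\one_\Omega\phi)(z_j)=\phi(z_j)$. It must vanish for every $j$. As the sources are strategic, this cannot happen for $\mu$ near $\lambda_0$, nor, by complex conjugation, near $-\lambda_0$.

Hence $U$ is holomorphic in punctured discs about $\pm\lambda_0$. Theorem~\ref{thm:removable} applies to the second equation in~\eqref{eq:LS}. Together with the first equation and~\eqref{eq:reduced}, it shows that $W$ has at most poles at $\pm\lambda_0$.

\emph{Step 2: proof of (a).} If $F(-\lambda)=\pm F(\lambda)$, then
\[
J(\lambda):=\mathcal R(\lambda)F(\lambda)-\mathcal R(-\lambda)F(\lambda)=W(\lambda)\mp W(-\lambda)
\]
has at most a pole at $\lambda_0$. It solves~\eqref{eq:reduced} with $F=0$. By Lemma~\ref{lem:vanishing}, its first component vanishes in $\Omega$ for $\lambda$ near $\lambda_0$. By unique continuation that component vanishes in $\R^3$, and then the second component vanishes too. The identity theorem gives $J=0$ on $\Lambda$, and Lemma~\ref{lem:stone} applies.

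\emph{Step 3: proof of (b).} Apply Lemma~\ref{lem:vanishing} to $U$ on the nonempty set $\Omega\setminus\overline D$. By unique continuation and the identity theorem, $W(\lambda)$ vanishes outside $\overline D$ for every nonresonant $\lambda\in\Lambda$. Since $U$ now has compact support, we may convolve~\eqref{eq:reduced} with the fundamental solution $g_{-\lambda}$. This gives~\eqref{eq:LS} with $G_{-\lambda}$ in place of $G_\lambda$. As $a$ is even, $W(\lambda)=\mathcal R(-\lambda)F(\lambda)$, and Lemma~\ref{lem:stone} proves the first assertion.

Let $\Phi\in\HH$ vanish on $\overline D$. By~\eqref{eq:duhamel}, the functional $\psi\mapsto\ell(\mathcal D(\psi\Phi))$ is given by a function of at most linear growth on $(-\infty,S)$. Its Laplace transform is $\ip{W(\lambda)}{\Phi}=0$, so the functional is zero. Sums of such products $\psi\Phi$ are dense among the forcings in (b).
\end{proof}

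\subsection{Proof of Theorem~\ref{thm:main}}
After the translation of time, the available controls are $q\in C_c^\infty(-\infty,-T_0)^M$. Increasing $T_0$ only shrinks this class. In (i) and (ii) we may therefore assume that $T_0>|x-z_j|$ for all $x\in D$ and all $j$. Then $P^{\rm in}=0$ on $[0,S]\times D$, and the controlled trajectory there is $\mathcal Df_q$.

By the Hahn--Banach theorem, it suffices to prove that a functional $\ell$ which is bounded by the relevant seminorm and vanishes on all $\mathcal Df_q$ also vanishes on the target. For any such $\ell$, the $\Theta_j$ are entire by Lemma~\ref{lem:entire}.

\emph{Part (i).} Enlarge $D$ at the outset so that it contains $\Omega$. The seminorm involves only $Z(0)$, so $F$ does not depend on $\lambda$. By Proposition~\ref{prop:annihilator}(a), $\ell$ vanishes on the global solution $\cos(t\sqrt L)(P^*,u^*)$, as required.

\emph{Part (ii).} Choose $\chi\in C_c^\infty(D')$ equal to one near $\overline D$. Then
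\[
(\partial_t^2+L)(\chi Z^*)=f:=(-2\nabla\chi\cdot\nabla P^*-P^*\Delta\chi,\ 0)\in C([0,S];\HH),
\]
and $f$ vanishes on $\overline D$. Thus $\chi Z^*$ is the sum of a global solution and $\mathcal Df$. Proposition~\ref{prop:annihilator}(b) gives $\ell(\chi Z^*)=0$.

\emph{Part (iii).} Write $Z_0=Z(0)$ and take $\ell(Y)=\ip{Z_0}{Y'(0)}$, with $D$ a large ball. Then $F(\lambda)=\lambda Z_0$ is odd, and $W$ is the Laplace transform of $Z(t)=\cos(t\sqrt L)Z_0$. This trajectory is bounded in $\operatorname{Dom}L$, so $U(\lambda,z_j)$ is the Laplace transform of $P(\cdot,z_j)$. By hypothesis it is entire. Hence so is $\Theta_j=U(\lambda,z_j)-(G_\lambda F_1)(z_j)$. Proposition~\ref{prop:annihilator}(a) gives $\ip{Z_0}{\Phi}=0$ for every $\Phi\in\HH$. \qed

\section{Shape dependence of the resonances}\label{sec:generic}

Only the dimension of $\ker A(\mu)$ matters for strategic points, so there is no need to exclude Jordan chains.

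\begin{lemma}[Persistence]\label{lem:persistence}
For $h\in\mathcal O$ outside a thin set, the following holds. Let $\mu$ be a resonance of $\Omega_h$, let $\phi$ be a corresponding resonant state, and let $\xi\in X$. For small real $s$, the set $(I+s\xi)(\Omega_h)$ has a resonance $\mu_s$ and a resonant state $\phi_s$ such that $\mu_s$ is analytic in $s$, $\mu_0=\mu$, and $\phi_s\to\phi$ locally uniformly as $s\to0$.
\end{lemma}
\begin{proof}
Pulled back to $L^2(\Omega)$, the operator $N_\lambda$ of $\Omega_h$ has kernel
\[
g_\lambda\bigl(x-y+h(x)-h(y)\bigr)\det(I+Dh(y)).
\]
The function $|x-y+h(x)-h(y)|^2/|x-y|^2$ is a polynomial in $h$ with values in $L^\infty(\Omega\times\Omega)$, and it is bounded below by $(1-\norm{Dh}_\infty)^2$. The kernel is therefore analytic in $(\lambda,h)$ in the Hilbert--Schmidt norm. Let $A(\lambda,h)$ be the resulting family and $d(\lambda,h)=\det_2A(\lambda,h)$.

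Since $X$ is separable and $d(0,h)=1$, we can cover $\Lambda\times\mathcal O$ by countably many products $\mathbb D\times\mathcal B$ of a disc $\mathbb D\Subset\Lambda$ and a ball, with $d\ne0$ on $\partial\mathbb D\times\mathcal B$. The number $n$ of zeros of $d(\cdot,h)$ in $\mathbb D$, counted with multiplicity, is constant on $\mathcal B$. Their power sums $p_i(h)$ are analytic by the residue theorem. The number of distinct zeros is the rank of the Hankel matrix $(p_{i+j})_{0\le i,j<n}$, so it is maximal outside the zero set of a nonzero minor. Where it is maximal no zero can split, and the residue theorem shows that each zero is locally an analytic function $\mu(h)$.

Countably many such branches, each defined on a ball, thus account for all resonances of all $h$ outside a thin set. Along a branch, a Schur complement reduces $A(\mu(h),h)$ locally to an analytic square matrix. Outside the zero set of a nonzero minor, its rank is locally constant. Every element of the kernel then extends continuously to an element of the nearby kernels. We discard these countably many further zero sets.

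For a remaining $h$, apply this to the curve $h+s\,\xi\circ(I+h)$. Convergence in $L^2$ on the inclusion gives locally uniform convergence through~\eqref{eq:state}.
\end{proof}

\begin{proposition}[Generic simplicity]\label{prop:simple}
Let $h$ be as in Lemma~\ref{lem:persistence}. For every resonance of $\Omega_h$ in some punctured disc about $\lambda_0$, the solutions of~\eqref{eq:state} form a one-dimensional space.
\end{proposition}
\begin{proof}
Write $\Omega$ for $\Omega_h$, put $\Omega_s=(I+s\xi)(\Omega)$, and let $\nu$ be the outer normal. Note that $a(\mu)\ne0$ at every resonance.

\emph{Step 1: a Hadamard formula.} With the notation of Lemma~\ref{lem:persistence}, set $f=\one_\Omega\phi$ and $f_s=\one_{\Omega_s}\phi_s$. Symmetry of $G_\mu$ and~\eqref{eq:state} give
\[
\int f\,(G_{\mu_s}-G_\mu)f_s
=\frac1{a(\mu)}\int_{\Omega_s}\phi\phi_s-\frac1{a(\mu_s)}\int_\Omega\phi\phi_s.
\]
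Divide by $s$ and let $s\to0$. The symmetric difference of $\Omega_s$ and $\Omega$ has volume $O(s)$, so uniform convergence of $\phi_s$ suffices to obtain
\begin{equation}\label{eq:hadamard}
\frac1{a(\mu)}\int_{\partial\Omega}(\xi\cdot\nu)\phi^2
=\frac{\mathrm d\mu_s}{\mathrm ds}\Big|_{s=0}\mathcal Q(\phi),\qquad
\mathcal Q(\phi)=\int f\,(\partial_\lambda G_\lambda)|_{\lambda=\mu}f+\Bigl(\frac1a\Bigr)'(\mu)\int_\Omega\phi^2.
\end{equation}
The complex quadratic form $\mathcal Q$ does not depend on $\xi$. If the solutions of~\eqref{eq:state} form a space of dimension at least two, there is a resonant state $\phi$ with $\mathcal Q(\phi)=0$. Since $\xi$ is arbitrary, \eqref{eq:hadamard} then gives $\phi=0$ on $\partial\Omega$.

\emph{Step 2: states that vanish on the boundary.} For such a state,
\begin{equation}\label{eq:jump}
(-\Delta+\mu^2)f=-a(\mu)f+(\partial_\nu\phi)\,\delta_{\partial\Omega}.
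\end{equation}
Convolution with $g_\mu$ gives $f=\phi+G_\mu((\partial_\nu\phi)\delta_{\partial\Omega})$. Taking traces, we find $\mathsf S_\mu\partial_\nu\phi=0$, where $\mathsf S_\lambda:H^{-1/2}(\partial\Omega)\to H^{1/2}(\partial\Omega)$ is the single-layer operator. This family is entire, $\mathsf S_0$ is invertible, and $\mathsf S_\lambda-\mathsf S_0$ is compact~\cite{Mc}. Hence $\mathsf S_\mu$ is invertible for all $\mu$ in a punctured disc about $\lambda_0$.

For those $\mu$ we obtain $\partial_\nu\phi=0$. By~\eqref{eq:jump}, $f$ is then a compactly supported solution of a Helmholtz equation with constant coefficients. Thus $f=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
By Proposition~\ref{prop:simple}, the resonant states with resonances near $\lambda_0$ are the multiples of countably many functions $\phi_n$. Each $\phi_n$ is real-analytic on the connected set $\Omega_h^e$. By unique continuation it does not vanish identically there, so its zero set has measure zero. Every exterior point outside the union of these zero sets is strategic.
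\end{proof}

\section{Obstructions to controllability}\label{sec:obstructions}

\subsection{Symmetry and enclosing regions}
\begin{example}
Let $\Omega$ be a ball centered at the origin. Following~\cite[Section 4]{AS1}, choose a nonzero real spherical harmonic $Y$ of degree $l$, with $2l+1>M$, that vanishes at every $z_j/|z_j|$. By the Funk--Hecke formula, $P^{\rm in}$ is orthogonal to $Y$ on centered spheres. By rotation invariance the same is true of $P$. Hence Theorem~\ref{thm:main}(i) fails for every finite set of sources, although one source suffices for shapes arbitrarily close to the ball.
\end{example}

\begin{example}
Suppose that $\overline\Omega\subset B_R$ and that $D$ contains a shell $R<|x|<R'$. Once the direct wave has left $D$, the pressure in the shell is a retarded potential of sources in $B_R$. Its spherical mean $\overline P$ then satisfies $(\partial_t+\partial_r)(r\overline P)=0$, so incoming radial waves cannot be tracked. Taking $D$ to be the shell, or the ball $B_{R'}$, shows that neither geometric hypothesis in Theorem~\ref{thm:main}(ii) can be omitted.
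\end{example}

\subsection{Nondispersive inclusions}
\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Choose $R>2$ so that $B_{R-1}$ contains the sources and the compact inhomogeneous set. Let $\U_0(t)$ be the free wave group. Call a compactly supported state \emph{outgoing} if its free evolution vanishes in $B_R$ for $t\ge0$, and \emph{incoming} if it does so for $t\le0$. For those times its evolutions under $\U$ and $\U_0$ agree. Let $\mathcal Y$ be the space of states supported in $\overline B_{3R}$.

\emph{Step 1: splitting.} Let $w$ be the unforced solution with compactly supported data $y$. Choose $\chi\in C_c^\infty(B_R)$ equal to one on $B_{R-1}$. Then $(1-\chi)w$ solves the free wave equation with forcing $2\nabla\chi\cdot\nabla w+w\Delta\chi$, which is supported in $B_R$.

For large $T$, Huygens' principle shows that the initial data and the forcing before time $T-2R$ contribute an outgoing state at time $T$. The later forcing, together with $\chi\U(T)y$, contributes a state $K_T^+y\in\mathcal Y$. Thus
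\[
\U(T)y=\text{outgoing}+K_T^+y,\qquad \U(-T)y=\text{incoming}+K_T^-y,
\]
where the second formula follows by time reversal. By uniform decay, the linear operators $K_T^\pm$ on $\mathcal Y$ tend to zero in norm. Fix $T$ with $\norm{K_T^+K_T^-}<1$.

For $y\in\mathcal Y$, the incoming state $y_-=\U(-T)y-K_T^-y$ satisfies
\[
\U(T)y_-=(I-K_T^+K_T^-)y+\text{outgoing}.
\]
Consequently every element of $\mathcal Y$ is, up to an outgoing state, the image under $\U(T)$ of an incoming state.

\emph{Step 2: waves without reverberation.} Choose distinct unit vectors $x_0,\dots,x_M$. Let $\psi\in C_c^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere, and put $t_*=R+1$. The free wave
\[
\frac{\psi(t-t_*+|x+x_j|)-\psi(t-t_*-|x+x_j|)}{|x+x_j|}
\]
has incoming data $y_j$ at time zero. For large $T_1\ge t_*$, the state $\U(T_1+T)y_j$ is the sum of an outgoing state and an element of $\mathcal Y$. By Step 1 there is an incoming $y_j'$ such that $\U(T_1+T)y_j+\U(T)y_j'$ is outgoing.

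Let $v_j$ and $v_j^0$ be the first components of
\[
\U(t)y_j+\U(t-T_1)y_j'\qquad\text{and}\qquad\U_0(t)y_j+\U_0(t-T_1)y_j',
\]
each convolved in time with $\psi$. They are smooth in time, have compact spatial support at each time, and agree for $t\le0$. Both vanish in $B_R$ for large $|t|$. Hence the signals $v_j(\cdot,z_l)$ and $v_j^0(\cdot,x_l)$ are smooth and compactly supported.

\emph{Step 3: cancellation at the sources.} Compactly supported distributions on $\R$ form an integral domain under convolution. Since there are $M+1$ waves and only $M$ sources, we can find such distributions $\sigma_0,\dots,\sigma_M$, not all zero, for which
\[
v=\sum_{j=0}^M\sigma_j*v_j\quad\text{satisfies}\quad v(t,z_l)=0\qquad(t\in\R,\ 1\le l\le M).
\]

To see that $v\ne0$, consider the matrix $(v_j^0(\cdot,x_l))_{0\le j,l\le M}$. Its diagonal entries vanish before $t_*-2$ and are positive just afterwards. Its other entries vanish until a strictly later time, because $|x_l+x_j|<2$ for $l\ne j$. Its convolution determinant is therefore nonzero, and so the free wave $\sum\sigma_j*v_j^0$ is nonzero. This wave equals $v$ for large negative times, whence $v\ne0$.

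A static solution with compact support is zero, so $f=\partial_tv(t_0)\ne0$ for some $t_0$. The solution with data $(0,f)$ is $\varphi(t)=\frac12(v(t_0+t)-v(t_0-t))$, and it vanishes at every source. For the solution $w$ of~\eqref{eq:nondisp}, Duhamel's formula and self-adjointness give
\[
\int_{\R^3}k^{-1}w(t)f\dd x=\sum_{l=1}^M\int_0^tq_l(s)\varphi(t-s,z_l)\dd s=0\qquad(t>0).\qedhere
\]
\end{proof}

\section{Conclusions}

\noindent In a nondispersive medium with uniform local energy decay, many compactly supported waves pass the scatterer without leaving a trace, and a combination of them escapes any finite array. A dispersive inclusion behaves differently: every nonzero compactly supported state with zero velocity excites infinitely many resonances near the Minnaert frequency. For a generic shape, almost every exterior point detects all of those close enough to that frequency. By duality, one source placed there controls the field approximately in the senses of Theorem~\ref{thm:main}.

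\noindent The argument is qualitative and concerns the lossless effective model. It does not estimate the control time or cost, and it does not treat finitely many bubbles of finite size. It also leaves open whether a nondispersive medium with trapped rays can play the role of the inclusion.

\end{document}
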